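# Multi-Valued Strictly Pseudo-Contractive Mappings Without Fixed Points and the Limits of Halpern's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-valued mappings that are $k$-strictly pseudo-contractive in the generalized sense of Chidume and Okpala. For every $k\in(0,1)$ and $s>1/k$, we construct such a self-mapping of the unit ball of $\ell_2$ with no approximate fixed points. Its values are polytopes of Minkowski asymmetry at most $s$ and dimension at most $5\lceil s\rceil$. Conversely, such a self-mapping of a bounded closed convex subset of a Hilbert space has a fixed point if its values are compact and convex, with asymmetry at most some $s<1/k-1$. This determines the critical asymmetry to within $1$ and shows that the critical dimension has order $1/k$. A second example is a Lipschitz segment-valued mapping, with arbitrarily small $k>0$ and a unique fixed point which is an endpoint. For it, a recent Halpern method for split mixed equilibrium problems, run with admissible parameters and nearest-point selections, converges weakly to a non-solution.

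2020 *Mathematics Subject Classification.* 47H04, 47H09, 47H10, 47J25.

*Key words and phrases.* strictly pseudo-contractive mapping; multi-valued mapping; Minkowski asymmetry; minimal displacement; Halpern iteration.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $\mathcal H$ is the Hausdorff metric. A mapping $T:K\to K$ is $k$-strictly pseudo-contractive, where $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-Tx)-(y-Ty)\|^2,\qquad x,y\in K.$$
Browder and Petryshyn [4] proved that such a mapping has a fixed point when $K$ is bounded. The same conclusion holds for multi-valued nonexpansive mappings with compact values, by work of Markin [13] and Lim [11].

Several multi-valued versions of strict pseudo-contractivity are based on the inequality
$$\mathcal H^2(Tx,Ty)\le\|x-y\|^2+k\|x-y-(u-v)\|^2. \tag{1.1}$$
Chidume et al. [5] require it for all $u\in Tx$ and $v\in Ty$. Isiogugu [10] requires it for each $u\in Tx$ and some $v\in Ty$ with $\|u-v\|\le\mathcal H(Tx,Ty)$. For compact values, either requirement makes $kI+(1-k)T$ nonexpansive, so Lim's theorem applies.

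We are concerned with two other conditions, each imposed for all $x,y$ in the domain:

- $(P_k)$: for each $u\in Tx$ there is $v\in Ty$ satisfying (1.1);
- $(G_k)$: $\mathcal H^2(Tx,Ty)\le\|x-y\|^2+k\,\mathcal H^2(x-Tx,\,y-Ty)$.

Condition $(G_k)$ defines the generalized $k$-strictly pseudo-contractive mappings of Chidume and Okpala [6]; see also [1, 7]. The strong convergence theorems of [6, 7] assume that a fixed point exists and add a compactness-type condition.

Recently, Nkwuda, Oguntuase, Abass and Aphane [14] considered mappings $S_1,\dots,S_m$ satisfying $(P_k)$, together with a split mixed equilibrium problem with multiple output sets. The solution set is
$$\Omega=\Theta\cap\bigcap_{i=1}^m Fix(S_i),\qquad \Theta=\{x\in MEP(F,\psi): A_jx\in MEP(F_j,\psi_j),\ 1\le j\le N\}.$$
Here the $A_j$ are bounded linear operators, and $MEP(F,\psi)$ consists of the $x\in K$ with $F(x,y)+\psi(y)\ge\psi(x)$ for all $y\in K$. With $T^{F_j}_{r}$ denoting the associated resolvents, their method is
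$$\begin{cases}
u_n=\sum_j\theta_{j,n}\big(x_n-\gamma_{j,n}A_j^*(I-T^{F_j}_{r_n})A_jx_n\big),\\
y_n=\beta_0u_n+\sum_{i=1}^m\beta_iz_n^i,\quad z_n^i\in S_iu_n,\\
x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.
\end{cases}\tag{1.2}$$
They assume $\Omega\neq\emptyset$ and the endpoint condition $S_ip=\{p\}$ at fixed points. They then assert that $x_n\to P_\Omega u$, with no compactness condition.

**Questions.**

1. Does a bounded invariant convex set guarantee a fixed point, as in [4, 11, 13], at least for small $k$ and compact convex values? If not, what must be assumed about the values?
2. When a solution exists and the endpoint condition holds, can compactness be omitted from the convergence theorem for (1.2)?

Our main result, Theorem 3.1, gives a negative answer to the first part of Question 1 for every $k>0$. The example satisfies both $(G_k)$ and $(P_k)$, and its values are polytopes of asymmetry at most $s$, for any prescribed $s>1/k$. Theorem 3.2 shows that this is nearly optimal: under $(G_k)$, compact convex values of asymmetry at most $s$ force a fixed point if $k(1+s)<1$. Theorem 4.1 answers Question 2 negatively, so the convergence statement of [14] fails for the class defined there. These examples do not concern the classes of [5, 10].

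We know of no earlier existence theorem or counterexample for $(G_k)$ of this kind. The closest construction is that of Lin and Sternfeld [12], who obtained single-valued Lipschitz mappings without approximate fixed points. Lemma 2.4 adapts their use of a chain of triangles and combines it with the familiar device of averaging with the identity [8]. The proof of Theorem 3.2 follows the Galerkin method for pseudomonotone operators [3].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_K$ for the metric projection, and $t_+=\max\{t,0\}$. The family of nonempty compact convex subsets of $K$ is $KC(K)$. Put $\operatorname{ex}(A,B)=\sup_{a\in A}d(a,B)$, so that $\mathcal H(A,B)=\max\{\operatorname{ex}(A,B),\operatorname{ex}(B,A)\}$. For finite products in an orthogonal sum,
$$\operatorname{ex}^2\Big(\prod A_i,\prod B_i\Big)=\sum\operatorname{ex}^2(A_i,B_i),\qquad \mathcal H^2\Big(\prod A_i,\prod B_i\Big)\le\sum\mathcal H^2(A_i,B_i). \tag{2.1}$$

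Let $A\in KC(H)$ and $s\ge1$. A point $c\in A$ is an *$s$-centre* of $A$ if
$$c-\tfrac1s(z-c)\in A\quad\text{for all }z\in A.$$
The set $Z_s(A)$ of $s$-centres is compact and convex. We say that $A$ has *(Minkowski) asymmetry at most $s$* if $Z_s(A)\ne\emptyset$. The case $s=1$ is central symmetry. If $A_n\to A$ in $KC(H)$ and $c_n\in Z_s(A_n)$, then compactness of $A$ gives a subsequence of $\{c_n\}$ converging to a point of $Z_s(A)$.

**Lemma 2.1** (Minkowski–Radon; see [9]). *A nonempty compact convex set of dimension at most $d$, where $d\ge1$, has asymmetry at most $d$.*

**Lemma 2.2** ([2]). *If $X$ is a nonempty compact convex subset of a Banach space, every mapping $X\to KC(X)$ with closed graph has a fixed point.*

**Lemma 2.3** (Kirszbraun–Valentine [15]). *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

Let $E=\ell_2$, with unit vectors $e_1,e_2,\dots$ and the coordinatewise order. The set
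$$D=\Big\{z\in E:z\ge0,\ \sum_nz_n\le2\Big\}$$
is closed and convex, and its elements have norm at most $2$.

**Lemma 2.4.** *For every $\Lambda>1$ there are a $\Lambda$-Lipschitz mapping $g:E\to D$ and $\varepsilon>0$ such that, for all $y\in E$:*

1. *$\|y-g(y)\|\ge\varepsilon$;*
2. *$\|y-w\|\ge\varepsilon g^*(y)$ whenever $0\le w\le g(y)$.*

*Here $g^*(y)=\inf_{|J|=2}\sup_{n\notin J}g(y)_n$ is the third largest coordinate of $g(y)$. It is a $\Lambda$-Lipschitz function of $y$.*

*Proof.* We first construct a Lipschitz mapping $f:E\to D$ whose values have at most two nonzero coordinates and which satisfies $\inf_z\|z-f(z)\|>0$.

Put $\xi(n+t)=(1-t)e_n+te_{n+1}$ for $n\ge1$ and $0\le t\le1$. Let $\Sigma$ be the union of the quadrants $\Sigma_n=\mathbb R_+e_n+\mathbb R_+e_{n+1}$. Each nonzero $z\in\Sigma$ has a unique representation $z=r\xi(t)$ with $r=\sum_n z_n$ and $t\ge1$. Define $f_0(z)=\varrho(z)\xi(\vartheta(z))$ on $\Sigma$, where
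$$\varrho(z)=\big(2-4\min\{|r-1|,\,r-z_1\}\big)_+,\qquad
\vartheta(z)=\begin{cases}1,&r\le\frac12,\\ \max\{1,\,t+2(r-1)\},&r>\frac12.\end{cases}$$
If $r=\frac12$ and $\varrho(z)>0$, then $z_1>0$ and so $t<2$. Thus the two formulas for $f_0$ agree at $r=\frac12$. On $\Sigma_n$ we have $t=n+z_{n+1}/r$, so $f_0$ is Lipschitz on $\Sigma_n$ with a constant independent of $n$. Any $z,z'\in\Sigma$ are joined through their coordinatewise minimum by two segments, each lying in a quadrant and having length at most $\|z-z'\|$. Hence $f_0$ is Lipschitz on $\Sigma$.

Suppose that $f_0(z)=z$. Since $f_0(0)=2e_1$, we have $r=\varrho(z)>0$ and $t=\vartheta(z)$. If $r>1$, then $\vartheta(z)>t$. If $r=1$, then $\varrho(z)=2$. If $r<1$, the equality $t=\vartheta(z)$ forces $t=1$, so $z_1=r$ and again $\varrho(z)=2$. Each case is a contradiction.

For $r\ge3$ we have $\|z-f_0(z)\|\ge\frac12$, because this difference has at most four nonzero coordinates and their sum is at least $1$. On $\Sigma_n$ with $n\ge2$, the displacement $\|z-f_0(z)\|$ is a function of $(z_n,z_{n+1})$ that does not depend on $n$. Compactness of $(\Sigma_1\cup\Sigma_2)\cap\{r\le3\}$ now gives $\inf_\Sigma\|z-f_0(z)\|>0$.

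The formula $\pi(z)_n=(z_n-\sup_{|i-n|\ge2}|z_i|)_+$ defines a retraction of $E$ onto $\Sigma$. Its coordinates are $2$-Lipschitz and its values have at most two nonzero coordinates, so it is $4$-Lipschitz. Put $f=f_0\circ\pi$. Then
$$\|\pi z-f_0(\pi z)\|=\|\pi z-\pi f(z)\|\le4\|z-f(z)\|,$$
so $f$ has the required properties.

Finally, let $g(y)=(1-\alpha)z+\alpha f(z)$, where $z=P_Dy$ and $\alpha\in(0,1)$ is small enough for $g$ to be $\Lambda$-Lipschitz. Since $g(y)\in D$,
$$\|y-g(y)\|\ge\|z-g(y)\|=\alpha\|z-f(z)\|.$$
If $0\le w\le g(y)$, then $w\in D$ and $\|z-w\|\le\|y-w\|$. For $n$ outside the support of $f(z)$, it follows that $z_n\le(1-\alpha)z_n+\|y-w\|$. Hence $g(y)_n\le z_n\le\|y-w\|/\alpha$. Both assertions hold with $\varepsilon=\alpha\min\{1,\inf_z\|z-f(z)\|\}$. □

The next lemma describes a rhombus that turns about its long diagonal while moving along it. The turning does not raise its Hausdorff speed above $1$, but it remains visible when the translation is removed.

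**Lemma 2.5.** *There are centrally symmetric polytopes $\omega(t)\subset\mathbb R\times\mathbb R^2$, $t\ge0$, of dimension at most $2$, with $\omega(0)=\{0\}$ and the following properties.*

1. *Every $(a,b)\in\omega(t)$ satisfies $0\le a\le t$ and $\|(a,b)-(t,0)\|\le4$.*
2. *$\mathcal H(\omega(t),\omega(t'))\le|t-t'|$.*
3. *Let $\bar\omega(t)$ be the projection of $\omega(t)$ to $\mathbb R^2$. If $|t-t'|\le1$ and $0<\theta<1$, then*
$$\mathcal H^2(\omega(t),\omega(t'))\le\Big(1-\frac\theta{64}\Big)|t-t'|^2+\theta\operatorname{ex}^2(\bar\omega(t),\bar\omega(t')).$$

*Proof.* Put $w(t)=\frac12(\cos t,\sin t)$ and $Q(t)=\operatorname{co}\{(0,0),(2,0),(1,\pm w(t))\}$. Define
$$\omega(t)=\begin{cases}\frac t4Q(0),&0\le t\le4,\\ (t-4,0)+Q(t-4),&t\ge4.\end{cases}$$
Property 1 holds at the vertices, and hence everywhere. On $[0,4]$, the mapping $\omega$ is $\frac12$-Lipschitz.

Let $t,t'\ge4$ and $\delta=|t-t'|\le1$. The vertices on the axis move by $\delta$. The vertex $(t-3,\pm w(t-4))$ is within $\delta/2+\delta/2$ of the point
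$$\big(t-3,\ \pm(1-\delta)w(t'-4)\big)\in\omega(t').$$
Convexity, interchange of $t$ and $t'$, and subdivision give property 2.

For property 3, let $\delta=|t-t'|\le1$, and let $b$ be the length of the part of the interval between $t$ and $t'$ that lies in $[4,\infty)$. If $b\le\delta/2$, then $\mathcal H(\omega(t),\omega(t'))\le3\delta/4$, which suffices. Otherwise $t,t'\ge3$. The projections are then segments centred at $0$, of half-length at least $3/8$, making an angle $b\le1$. Thus
$$\operatorname{ex}(\bar\omega(t),\bar\omega(t'))\ge\tfrac38\sin b\ge b/4\ge\delta/8,$$
and property 2 completes the proof. □

## 3. Main Result

This section contains the example, followed by the existence theorem showing that its parameters are nearly optimal. Let $B$ be the closed unit ball of $\ell_2$.

**Theorem 3.1.** *Let $k,\eta\in(0,1)$ and $s>1/k$. There is a mapping $T:\ell_2\to KC(B)$ such that:*

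1. *each $Tx$ is a polytope of dimension at most $5\lceil s\rceil$ and asymmetry at most $s$;*
2. *$T$ satisfies $(G_k)$ and $(P_\eta)$, and is $(1+\eta)$-Lipschitz;*
3. *$\inf_{x\in\ell_2}d(x,Tx)>0$.*

The values will be fibred over a fixed polytope $\Delta$. Finitely many copies of $g$, placed at widely separated scales, exclude fixed points over parts of $\Delta$ that together cover it. Each copy expands distances slightly. For a given pair of points, the last term of $(G_k)$ absorbs the expansion of one copy through the motion of a single fibre. The rhombi deal with the copies at larger scales, and the copies at smaller scales are negligible.

*Proof.* **Step 1: Choice of parameters.** Put $m=\lceil s\rceil$ and $a=1/(1+s)$. Since $ks>1$, we can choose $\theta$ with
$$a<\theta<\frac{k}{1+k}.$$
For small $\nu>0$, define
$$c(t)=1+\nu(a-t),\qquad L=c(0),\qquad M=\sqrt{c(0)^2-c(1)^2}.$$
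Then $M^2=2\nu+O(\nu^2)$ and $L^2-\theta M^2=1-2\nu(\theta-a)+O(\nu^2)$. Fix $\nu$ so small that $L<1+\eta$, $L\le s\,c(1)$, and
$$\rho:=\max\Big\{L^2-\theta M^2,\ L^2+M^2-\frac\theta{64}\Big\}<1. \tag{3.1}$$
The convex function $c(t)^2+M^2t^2$ equals $L^2$ at $0$ and $1$. Therefore
$$c(t)^2+M^2t^2\le L^2,\qquad 0\le t\le1. \tag{3.2}$$

Choose $\Lambda>1$ with $\rho\Lambda^2<1$ and $L\Lambda<1+\eta$. Take $g$ and $\varepsilon$ from Lemma 2.4, and fix $\kappa>0$ with $L\sqrt{2\kappa}<\varepsilon/2$. Define Lipschitz functions with values in $[0,1]$ by
$$\chi(y)=\min\Big\{1,\Big(2-\frac{2g^*(y)}\kappa\Big)_+\Big\},\qquad \varphi(y)=\min\Big\{1,\Big(2-\frac{8g^*(y)}\kappa\Big)_+\Big\},$$
$$\tau(t)=\frac1{c(\min\{a,t_+\})},\qquad t\in\mathbb R.$$
For $t\in[0,1]$ we have $c(t)\tau(t)\le1$, with equality if $t\le a$.

Let
$$\Delta=\Big\{\lambda=(\lambda_0,\dots,\lambda_m)\in[0,1]^{m+1}:\sum_j\lambda_j=(m+1)a\Big\}.$$
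Every point of $\Delta$ has a coordinate at most $a$. For each $j$, the set $\Delta$ contains a point $\lambda^{(j)}$ whose $j$th coordinate is $1$ and whose other coordinates equal $((m+1)a-1)/m\in[0,a]$.

One further parameter $\sigma\in(0,1)$ will be taken sufficiently small. Below, $C$ denotes constants that depend only on the choices already made. In particular, they do not depend on $\sigma$.

**Step 2: Definition of $T$.** For finitely supported $h\in D$, set
$$W(h)=\prod_n\sigma\,\omega(h_n/\sigma)\subset E\oplus E^2,$$
where $E\oplus E^2$ is identified with $\ell_2(\mathbb R\times\mathbb R^2)$. All but finitely many factors are $\{0\}$. A bar over a subset of $E\oplus E^2$ denotes its projection to $E^2$.

We work in the space
$$H=\mathbb R^{m+1}\oplus\bigoplus_{j=0}^m(E\oplus E^2\oplus E),$$
which is isometric to $\ell_2$. For $x\in H$, let $p\in\mathbb R^{m+1}$ be its first component, and let $y_j\in E$ be the first component of its $j$th block. Let $P$ be the orthogonal projection that replaces all the $y_j$ by $0$. Put $r_j=\sigma^{2j}$ and $\hat y_j=y_j/r_j$, and define
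$$t_j(x)=\tau(\sigma p_j)\prod_{i<j}\varphi(\hat y_i),\qquad h_j(x)=\big(t_j(x)g(\hat y_j)-\kappa\big)_+ .$$
The subtraction and positive part are coordinatewise, so $h_j(x)\in D$ is finitely supported.

Let $\chi_j(x)=\chi(\hat y_j)$ for $j<m$, and let $\chi_m(x)=0$. Set
$$W_j(x)=(1-\chi_j(x))\,(h_j(x),0)+\chi_j(x)\,W(h_j(x)),$$
$$T_\lambda x=\prod_{j=0}^m r_j\Big(c(\lambda_j)W_j(x)\times\{M\lambda_jh_j(x)\}\Big),\qquad Tx=\bigcup_{\lambda\in\Delta}\{\lambda/\sigma\}\times T_\lambda x. \tag{3.3}$$

If $\chi_j(x)>0$, then $g^*(\hat y_j)<\kappa$, so $h_j(x)$ has at most two nonzero coordinates. In that case every point of $W(h_j(x))$ is within $4\sqrt2\,\sigma\le6\sigma$ of $(h_j(x),0)$. Consequently, $W_j(x)$ is always a centrally symmetric polytope of dimension at most $4$, and each $(w,w')\in W_j(x)$ satisfies
$$0\le w\le h_j(x),\qquad \|(w,w')-(h_j(x),0)\|\le6\sigma. \tag{3.4}$$
In particular, all the sets $T_\lambda x$ lie in the ball of radius $C$ about $0$.

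**Step 3: The shape of the values.** Since $c$ is positive and affine on $[0,1]$, we have
$$T_{\alpha\lambda+(1-\alpha)\mu}x=\alpha T_\lambda x+(1-\alpha)T_\mu x,\qquad 0\le\alpha\le1.$$
Thus $Tx$ is the convex hull of its fibres over the vertices of $\Delta$, and is a polytope.

Let $w_j$ be the centre of symmetry of $W_j(x)$. The points of $Tx$ are
$$z(\lambda,v)=\Big(\lambda/\sigma,\ \big(r_jc(\lambda_j)(w_j+v_j),\ r_jM\lambda_jh_j(x)\big)_{j}\Big),\qquad \lambda\in\Delta,\quad v_j\in W_j(x)-w_j.$$
They lie in the sum of an affine image of $\Delta$ and a linear space of dimension at most $4m$, because $W_m(x)$ is a singleton. Hence $\dim Tx\le5m$.

Put $z^\circ=z((a,\dots,a),0)$. A direct calculation gives
$$z^\circ-\tfrac1s\big(z(\lambda,v)-z^\circ\big)=z(\lambda',v'),\qquad \lambda_j'=\frac{1-\lambda_j}s,\quad v_j'=-\frac{c(\lambda_j)}{s\,c(\lambda_j')}v_j.$$
Here $\lambda'\in\Delta$. Also $v_j'\in W_j(x)-w_j$, by symmetry and the inequality $L\le s\,c(1)$. So $z^\circ$ is an $s$-centre of $Tx$.

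**Step 4: There are no approximate fixed points.** Fix $\sigma$ with $6L\sigma<\varepsilon/2$. Suppose that $\|x-z\|\to0$ along a sequence of pairs with $z\in Tx$. We suppress the sequence index.

Let $\lambda$ be the parameter of $z$ in (3.3), and let $r_j\zeta_j$ be the first component of its $j$th block. Then $\sigma p-\lambda\to0$ and $\hat y_j-\zeta_j\to0$. By (3.4),
$$0\le\zeta_j\le c(\lambda_j)t_j(x)g(\hat y_j),\qquad c(\lambda_j)t_j(x)\le1+o(1).$$
Apply Lemma 2.4(2) with $w=\zeta_j/\max\{1,c(\lambda_j)t_j(x)\}$. It gives $g^*(\hat y_j)\to0$ for every $j$. Hence all the numbers $\varphi(\hat y_j)$ eventually equal $1$.

After passing to a subsequence, there is a fixed $j$ with $\lambda_j\le a$. For this $j$ we have $c(\lambda_j)t_j(x)\to1$. Moreover,
$$\|h_j(x)-t_j(x)g(\hat y_j)\|^2\le\kappa\sum_ng(\hat y_j)_n\le2\kappa.$$
Together with (3.4), this yields
$$\limsup\|\hat y_j-g(\hat y_j)\|\le L(6\sigma+\sqrt{2\kappa})<\varepsilon,$$
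contrary to Lemma 2.4(1).

**Step 5: An upper bound for $\mathcal H(Tx,Tx')$.** Fix $x,x'\in H$, and use primes for quantities evaluated at $x'$. Put $\delta=\|x-x'\|$ and $d_i=r_i\|h_i-h_i'\|$. We have
$$r_i|t_i-t_i'|\le Cr_i\Big(\sigma+\sum_{l<i}r_l^{-1}\Big)\delta\le C\sigma\delta.$$
Therefore $d_i\le\Lambda\|y_i-y_i'\|+C\sigma\delta$. For small $\sigma$, it follows that
$$d_i\le3\delta,\qquad \sum_id_i^2\le\Lambda^2\|(I-P)(x-x')\|^2+C\sigma\delta^2. \tag{3.5}$$

To compare $W_i$ with $W_i'$, assume by symmetry that $\chi_i\ge\chi_i'$. Replacing $\chi_i$ by $\chi_i'$ in the definition of $W_i$ moves each point by at most $6\sigma|\chi_i-\chi_i'|$. Replacing $h_i$ by $h_i'$ afterwards changes the set by at most $\|h_i-h_i'\|$, by Lemma 2.5(2) and (2.1). Since $|\chi_i-\chi_i'|\le C\delta/r_i$,
$$r_i\mathcal H(W_i,W_i')\le d_i+C\sigma\delta. \tag{3.6}$$
Comparing fibres over the same $\lambda$, we obtain
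$$\mathcal H^2(Tx,Tx')\le\sum_{i=0}^mX_i,\qquad X_i:=\max_{0\le t\le1}\Big(c(t)^2r_i^2\mathcal H^2(W_i,W_i')+M^2t^2d_i^2\Big).$$
By (3.2), (3.5) and (3.6),
$$X_i\le L^2d_i^2+C\sigma\delta^2. \tag{3.7}$$
In particular, $\mathcal H^2(Tx,Tx')\le(L^2\Lambda^2+C\sigma)\delta^2$. Thus $T$ is $(1+\eta)$-Lipschitz for small $\sigma$.

Call an index $i$ *regular* if $3\delta\le\sigma r_i$ and $\chi_i=\chi_i'=1$. Let $j$ be the least index that is not regular. It exists because $\chi_m=0$. We estimate $X_i$ in three cases.

*Case $i<j$.* Here $W_i=W(h_i)$, $W_i'=W(h_i')$ and $\|h_i-h_i'\|\le\sigma$. Put $q_i=r_i\operatorname{ex}(\overline W_i,\overline W_i')$. Lemma 2.5 and (2.1) give
$$r_i^2\mathcal H^2(W_i,W_i')\le\min\Big\{d_i^2,\ \Big(1-\frac\theta{64}\Big)d_i^2+\theta q_i^2\Big\}.$$
Using (3.1), we conclude that
$$X_i\le r_i^2\mathcal H^2(W_i,W_i')+(L^2-1+M^2)d_i^2\le\rho d_i^2+\theta q_i^2.$$

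*Case $i=j$.* By (3.7) and (3.1), $X_j\le\rho d_j^2+\theta M^2d_j^2+C\sigma\delta^2$.

*Case $i>j$.* If $3\delta>\sigma r_j$, then $d_i\le4r_i\le4\sigma^2r_j\le12\sigma\delta$. Otherwise $\|\hat y_j-\hat y_j'\|\le\sigma/3$, and one of $\chi_j,\chi_j'$ is less than $1$. As $j<m$, one of $g^*(\hat y_j),g^*(\hat y_j')$ then exceeds $\kappa/2$. For $\sigma\le\kappa/4$, both exceed $\kappa/4$. Hence $\varphi(\hat y_j)=\varphi(\hat y_j')=0$, and $h_i=h_i'=0$. In either situation, (3.7) gives $X_i\le C\sigma\delta^2$.

Define $V\ge0$ by $V^2=M^2d_j^2+\sum_{i<j}q_i^2$. Summing the estimates and using (3.5), we obtain
$$\mathcal H^2(Tx,Tx')\le\rho\Lambda^2\|(I-P)(x-x')\|^2+\theta V^2+C\sigma\delta^2. \tag{3.8}$$

**Step 6: Verification of $(G_k)$.** The fibre of $P(Tx)$ over $\lambda/\sigma$ is
$$Y_\lambda=\prod_ir_i\big(c(\lambda_i)\overline W_i\times\{M\lambda_ih_i\}\big).$$
Let $Y_\lambda'$ be the corresponding fibre for $x'$, and put $\mu=\lambda^{(j)}$. Since $\mu_j=1$ and $c(\mu_i)\ge1$ for $i\ne j$, (2.1) gives $\operatorname{ex}(Y_\mu,Y_\mu')\ge V$. Choose $z\in Y_\mu$ with $d(z,Y_\mu')\ge V$.

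We have $\mathcal H(Y_\lambda',Y_\mu')\le C\|\lambda-\mu\|$. Thus every $\lambda\in\Delta$ and $z'\in Y_\lambda'$ satisfy
$$V\le\|z-z'\|+C\|\lambda-\mu\|\le(1+C\sigma)\,\|(\mu/\sigma,z)-(\lambda/\sigma,z')\|.$$
Writing $G=\mathcal H(x-Tx,x'-Tx')$, we deduce that
$$V\le(1+C\sigma)\mathcal H(P(Tx),P(Tx'))\le(1+C\sigma)\big(\|P(x-x')\|+G\big).$$
The Cauchy–Schwarz inequality gives
$$V^2\le(1+C\sigma)\frac{1+k}k\big(\|P(x-x')\|^2+kG^2\big).$$
Put $\gamma=\max\{\rho\Lambda^2,\theta(1+k)/k\}<1$. Then (3.8) becomes
$$\mathcal H^2(Tx,Tx')\le(\gamma+C\sigma)\big(\|x-x'\|^2+kG^2\big).$$
This proves $(G_k)$ for small $\sigma$.

**Step 7: Verification of $(P_\eta)$ and normalization.** Comparison of fibres shows that $\mathcal H(Tx,Tx')\le C$ for all $x,x'$. On the other hand, $\operatorname{diam}Tx'\ge\operatorname{diam}(\Delta)/\sigma\ge1/(2\sigma)$. So for every $u\in Tx$ there is $v\in Tx'$ with
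$$\|x-x'-u+v\|\ge\frac1{4\sigma}.$$
This gives $(P_\eta)$ for small $\sigma$.

Fix $\sigma$ satisfying all the above requirements. The range of $T$ lies in a ball of some radius $R$ about $0$. The mapping $x\mapsto R^{-1}T(Rx)$ takes its values in the unit ball and retains all the properties proved. □

**Theorem 3.2.** *Let $K$ be a nonempty bounded closed convex subset of $H$, and let $T:K\to KC(H)$ satisfy $(G_k)$. Suppose that every $Tx$ has asymmetry at most $s$, where $s\ge1$ and $k(1+s)<1$. Then there are $x\in K$ and $c\in Z_s(Tx)$ with $x=P_Kc$. In particular, if all the values lie in $K$, then $T$ has a fixed point.*

*Proof.* **Step 1: Approximation on compact sets.** By $(G_k)$,
$$\mathcal H(Tx,Ty)\le\|x-y\|+\sqrt k\,\big(\|x-y\|+\mathcal H(Tx,Ty)\big),$$
so $T$ is Lipschitz. Its range is therefore bounded, and the union $T(X)$ of its values over a compact set $X$ is compact.

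Starting from a singleton $K_1\subset K$, define compact convex sets
$$K_{n+1}=\overline{\operatorname{co}}\big(K_n\cup P_K(T(K_n))\big).$$
Let $K_\infty$ be the closure of their union. It is convex, and continuity gives $P_K(T(K_\infty))\subset K_\infty$.

Apply Lemma 2.2 to $c\mapsto Z_s(T(P_{K_n}c))$ on $\overline{\operatorname{co}}\,T(K_n)$. We obtain $x_n\in K_n$ and $c_n\in Z_s(Tx_n)$ with $x_n=P_{K_n}c_n$. The vectors $b_n=c_n-x_n$ are bounded and satisfy $\langle b_n,y-x_n\rangle\le0$ for $y\in K_n$. Hence
$$\limsup_n\langle b_n,y-x_n\rangle\le0,\qquad y\in K_\infty. \tag{3.9}$$
Pass to a subsequence with $x_n\rightharpoonup x\in K_\infty$.

**Step 2: An inequality for the centres.** Put
$$w_n=x_n-x,\qquad Y_n=Tx_n-x_n,\qquad Y=Tx-x,\qquad M_n=\mathcal H(Y_n,Y).$$
Since $Y$ is compact, $\epsilon_n:=2\max_{y\in Y}|\langle w_n,y\rangle|\to0$.

Call $z\in Y_n$ and $y\in Y$ *partners* if $\|w_n+z-y\|\le\mathcal H(Tx_n,Tx)$. Every point of either set has a partner. Expanding the square and using $(G_k)$, we see that partners satisfy
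$$2\langle w_n,z\rangle+\|z-y\|^2\le kM_n^2+\epsilon_n.$$
Thus $2\langle w_n,z\rangle\le kM_n^2+\epsilon_n$ for all $z\in Y_n$.

Some point of one of the two sets is at distance $M_n$ from the other set. That point and a partner of it provide $z_n\in Y_n$ with
$$2\langle w_n,z_n\rangle\le(k-1)M_n^2+\epsilon_n.$$
Since $b_n\in Z_s(Y_n)$, we can write $b_n=(z_n+sz_n')/(1+s)$ with $z_n'\in Y_n$. Consequently,
$$2\langle w_n,b_n\rangle\le\Big(k-\frac1{1+s}\Big)M_n^2+\epsilon_n. \tag{3.10}$$

**Step 3: Passage to the limit.** Taking $y=x$ in (3.9) gives $\liminf_n\langle w_n,b_n\rangle\ge0$. Since $k(1+s)<1$, (3.10) forces $M_n\to0$. Along a further subsequence, $b_n\to b\in Z_s(Y)$.

Put $c=x+b\in Z_s(Tx)$ and $y=P_Kc\in K_\infty$. By (3.9), $\langle b,y-x\rangle\le0$. The projection inequality $\langle c-y,x-y\rangle\le0$ now gives
$$\|x-y\|^2\le\langle b,y-x\rangle\le0.$$
Thus $x=P_Kc$. If $Tx\subset K$, then $x=c\in Tx$. □

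**Corollary 3.1.** *Let $0<k<1$, and consider the fixed-point-free mappings $B\to KC(B)$ satisfying $(G_k)$. Let $s(k)$ be the infimum of the $s\ge1$ for which one of them has all its values of asymmetry at most $s$. Let $d(k)$ be the least positive integer $d$ for which one of them has all its values of dimension at most $d$. Then*
$$\frac1k-1\le s(k)\le\frac1k,\qquad\qquad \frac1k-1\le d(k)\le\frac5k+5.$$

*Proof.* The lower bounds follow from Theorem 3.2 and Lemma 2.1. The upper bounds follow from Theorem 3.1, with $s=\lfloor1/k\rfloor+1$ for the dimension. □

**Remark 3.1.** Theorem 3.2 fails if $(G_k)$ is replaced by $(P_k)$. Indeed, for every $\eta\in(0,1)$, Theorem 3.1 with $k=3/4$ and $s=2$ gives a fixed-point-free mapping satisfying $(P_\eta)$ whose values have asymmetry at most $2$ and dimension at most $10$.

## 4. Applications

### 4.1. Application to Halpern's method for the split mixed equilibrium problem

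Let all the constraint sets equal $H$, let $A_j=I$, and let all the functions $F,F_j,\psi,\psi_j$ vanish. These data satisfy the assumptions of [14], and every resolvent is the identity. With one mapping $S$ and $\beta_0=\beta_1=\frac12$, we have $\Omega=Fix(S)$, and (1.2) becomes
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\frac{x_n+z_n}2,\qquad z_n\in Sx_n. \tag{4.1}$$
These weights are admissible in [14] when $k<\frac12$. As in Theorem 3.1, we let one part of each value supply the last term of $(G_k)$ while another part expands.

**Theorem 4.1.** *For every $k\in(0,\frac12)$ there is a Lipschitz segment-valued mapping $S$ on a separable Hilbert space which satisfies $(G_k)$ and $(P_k)$, with $Fix(S)=\{0\}$ and $S0=\{0\}$, and which has the following property.*

*For suitable $u$, $x_1$ and $n_0\in\mathbb N$, the sequence (4.1) with $\alpha_n=1/(n+n_0+1)$ and $z_n=P_{Sx_n}x_n$ satisfies $d(x_n,Sx_n)\to0$, has no strongly convergent subsequence, and converges weakly to a point outside $Fix(S)$.*

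*Proof.* Put $\epsilon=1/n_0$, where $n_0$ will be large. In this proof, the positive constants $c,C,C_1,A,\eta$ do not depend on $n_0$.

**Step 1: The intended orbit.** Regard $H=\mathbb R\oplus L^2([0,1];\mathbb C)$ as a real Hilbert space. Let
$$e_0=(1,0),\qquad u=3e_0,\qquad \gamma(t)=(1,\ \xi\mapsto e^{it\xi}).$$
Then $\|\gamma(t)\|^2=2$, the first two derivatives of $\gamma$ are bounded, and $\gamma(t)\rightharpoonup e_0$ as $t\to\infty$. For $t\ne t'$,
$$\|\gamma(t)-\gamma(t')\|^2=2-2\frac{\sin(t-t')}{t-t'}\ge c\min\{1,|t-t'|^2\}. \tag{4.2}$$
In particular, $\Gamma=\gamma([\log n_0,\infty))$ is closed. With $t^\sharp=\log(1+e^t)$, define
$$b(t)=2\big(\gamma(t^\sharp)-\gamma(t)\big)+2e^{-t}\big(\gamma(t^\sharp)-u\big).$$
Both $t^\sharp-t$ and $1-dt^\sharp/dt$ lie in $[0,e^{-t}]$. Also $\langle\gamma(t^\sharp),\gamma(t)\rangle\le2$ and $\langle u,\gamma(t)\rangle=3$. Hence
$$\|b(t)\|+\|b'(t)\|\le Ce^{-t},\qquad \langle b(t),\gamma(t)\rangle\le-2e^{-t}. \tag{4.3}$$

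**Step 2: Definition of $S$.** Prescribe $v_0(\gamma(t))=b(t)$ on $\Gamma$, and $v_0(x)=0$ when $d(x,\Gamma)\ge\frac12$. By (4.2), (4.3) and Lemma 2.3, this extends to a $C\epsilon$-Lipschitz mapping on $H$. Put
$$\phi(x)=\min\{1,\|x\|,d(x,\Gamma)\},\qquad v(x)=v_0(x)-A\epsilon\phi(x)x.$$

Suppose that $d(x,\Gamma)<\frac12$. Then $\frac12<\|x\|<2$ and $\phi(x)=d(x,\Gamma)$. Choose $t\ge\log n_0$ with $\|x-\gamma(t)\|\le2\phi(x)$. By (4.3),
$$\langle v_0(x),x\rangle\le-2e^{-t}+C_1\epsilon\phi(x).$$
Taking $A=4(C_1+1)$, we obtain
$$\langle v(x),x\rangle\le-\big(e^{-t}+\epsilon\phi(x)\big),\qquad \|v(x)\|\le C\big(e^{-t}+\epsilon\phi(x)\big).$$
At all other points, $v(x)=-A\epsilon\phi(x)x$. In particular, $v(x)=-A\epsilon x$ for $\|x\|\ge3$.

It follows that $v$ vanishes only at $0$, has a Lipschitz constant $\ell\le C\epsilon$, and satisfies
$$\langle v(x),x\rangle\le-c\|v(x)\|\|x\|,\qquad \|v(x)\|\le C\epsilon\min\{\|x\|,\|x\|^2\}. \tag{4.4}$$
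Take $n_0$ so large that $\ell\le\min\{1/3,c/4\}$, and define
$$Sx=\operatorname{co}\{0,\ x+v(x)\}.$$
By (4.4), $\langle v(x),x+v(x)\rangle\le0$, so $P_{Sx}x=x+v(x)$. Thus $d(x,Sx)=\|v(x)\|$, $Fix(S)=\{0\}$ and $S0=\{0\}$. Moreover,
$$\mathcal H(Sx,Sy)\le\|x-y+v(x)-v(y)\|\le(1+\ell)\|x-y\|. \tag{4.5}$$

**Step 3: Verification of $(G_k)$.** Assume that $\|x\|\ge\|y\|$. A point of $y-Sy$ has the form $w=(1-t)y-tv(y)$ with $t\in[0,1]$. We have
$$\|x-w\|\ge\|y\|-\|w\|\ge\tfrac23t\|y\|,\qquad \|y-w\|\le\tfrac43t\|y\|.$$
Hence $\|x-y\|\le3\|x-w\|$. Since $x\in x-Sx$, this gives $\mathcal H(x-Sx,y-Sy)\ge\|x-y\|/3$. By (4.5), condition $(G_k)$ holds once $(1+\ell)^2\le1+k/9$.

**Step 4: Verification of $(P_k)$.** Now let $x,y$ be arbitrary. The segment $Sy$ has length at least $\frac23\|y\|$. So, given $z\in Sx$, one of the two ends $w$ of $Sy$ satisfies $\|x-y-z+w\|\ge\|y\|/3$. By (4.5), it suffices to prove
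$$X:=\|x-y+v(x)-v(y)\|^2-\|x-y\|^2\le C\epsilon\|y\|^2 \tag{4.6}$$
and then to take $n_0$ large.

Choose $\eta\le c/4$ so small that $2\ell\eta\le cA\epsilon$. This can be done independently of $n_0$, since $\ell\le C\epsilon$. If $\|y\|\ge\eta\|x\|$, then $X\le3\ell\|x-y\|^2\le C\epsilon\|y\|^2$.

If $\|y\|<\eta\|x\|$, expansion and (4.4) give
$$\begin{aligned}
X&\le(-2c+2\eta+2\ell)\|x\|\|v(x)\|+2\|x\|\|v(y)\|+2\|v(y)\|^2\\
&\le\|x\|\big(2\|v(y)\|-c\|v(x)\|\big)+2\ell^2\|y\|^2.
\end{aligned}$$
For $\|x\|\le3$, the first term in the last line is at most $C\epsilon\|y\|^2$, by (4.4). For $\|x\|>3$, it is nonpositive, because
$$2\|v(y)\|\le2\ell\eta\|x\|\le cA\epsilon\|x\|=c\|v(x)\|.$$
This proves (4.6).

**Step 5: The iteration.** Let $x_1=\gamma(\log(1+n_0))$. Suppose that $x_n=\gamma(t)$ with $e^t=n+n_0$. Then $z_n=\gamma(t)+b(t)$, so
$$\frac{x_n+z_n}2=\gamma(t^\sharp)+e^{-t}\big(\gamma(t^\sharp)-u\big).$$
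Substitution in (4.1) gives $x_{n+1}=\gamma(t^\sharp)$. By induction, $x_n=\gamma(\log(n+n_0))$ for all $n$.

Therefore $x_n\rightharpoonup e_0\notin Fix(S)$, and $d(x_n,Sx_n)\to0$ by (4.3). No subsequence converges strongly, since $\|x_n-e_0\|=1$. □

**Remark 4.1.** The proof in [14] uses continuity of $S_i$ to conclude that a weak limit of approximate fixed points is a fixed point. Theorem 4.1 shows that this step fails even for Lipschitz mappings.

The usual Hilbert space argument does work if $x_n\rightharpoonup x$ and the larger residual $\mathcal H(\{x_n\},Sx_n)$ tends to $0$. Put $R=\mathcal H(\{x\},Sx)$. Either $(G_k)$ or $(P_k)$ gives
$$\|x_n-z\|^2\le\|x_n-x\|^2+kR^2+o(1),\qquad z\in Sx.$$
Hence $\|x-z\|^2\le kR^2$ for all $z\in Sx$, which forces $R=0$.

### 4.2. Application to variational inequalities over the split solution set

Under the assumptions of [14], the set $\Theta$ is closed and convex (see [14, Lemma 2.1]). Consider the problem of finding $x\in\Theta$ and $z\in Tx$ such that
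$$\langle x-z,y-x\rangle\ge0\quad\text{for all }y\in\Theta. \tag{4.7}$$

**Corollary 4.1.** *Suppose that $\Theta$ is nonempty and bounded, and that $T:\Theta\to KC(H)$ satisfies $(G_k)$, $0<k<1$, with values of asymmetry at most $s$. If $k(1+s)<1$, then (4.7) has a solution. If $ks>1$, there are such data in $\ell_2$ for which*
$$\inf_{x\in\Theta,\ z\in Tx}\ \sup_{y\in\Theta}\ \langle x-z,x-y\rangle>0.$$

*Proof.* Problem (4.7) says that $x=P_\Theta z$, so the first assertion is Theorem 3.2. For the second, let all the constraint sets equal $B$, let $A_j=I$, and let $F,F_j,\psi,\psi_j$ vanish. Then $\Theta=B$. Take $T$ from Theorem 3.1 and choose $y=z$. □

## 5. Conclusion

The fixed point theorems of Browder–Petryshyn and Markin–Lim have no common extension to all compact convex-valued mappings satisfying $(G_k)$ or $(P_k)$, however small $k>0$ is. For self-mappings of bounded closed convex sets satisfying $(G_k)$, with compact convex values of asymmetry at most $s$, existence holds for $k<1/(1+s)$ and can fail for $k>1/s$. We have not settled the interval $1/(1+s)\le k\le1/s$, nor the best constant in the dimension bound. When a solution exists and the endpoint condition holds, method (1.2) still needs an additional hypothesis on the mappings or on the selections.
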